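# Exact recovery thresholds for tensor robust principal component analysis via ratios of norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many uncorrupted entries are needed by two models of Zheng, Lou, Tian and Wang for tensor robust principal component analysis (TRPCA). The TNF model combines the ratio of the tensor nuclear and Frobenius norms with an $\ell_1$ loss. The TNF+ model uses the ratio $\ell_1/\ell_F$ as the loss, and its recovery theory was left open. Consider an incoherent $n\times n\times n_3$ tensor of tubal rank $r$, each entry of which is clean with probability $p$. We prove that, in an explicit neighborhood, the true decomposition is the only stationary point of TNF+, under a condition governed by the dispersion $\beta\in[0,1)$ of the error magnitudes. With arbitrary error signs, the breakdown fraction is $1/(1+\beta)>1/2$. Errors of equal magnitude cost no more than missing entries. For Gaussian factors, symmetric errors and fixed $n_3$, we locate the phase transitions exactly: $p^2=\pi r/n$ for TNF and, when $\beta>0$, $p^2=\pi\beta r/n$ for TNF+. No other spectral regularizer improves either threshold, whereas the convex model fails below $p^2=3\pi r/n$ for every choice of its parameter. A polynomial-time algorithm attains the first threshold, and also the second for Gaussian and Laplace errors. For Gaussian errors, TNF+ thus recovers more than eight times the rank that the convex model can.

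## 1 Introduction

Color images, videos and other multiway data are often close to low rank, while some of their entries are grossly wrong. Robust principal component analysis [3] separates the two parts by minimizing a weighted sum of the nuclear and $\ell_1$ norms. Using the tensor singular value decomposition (t-SVD) [11], Lu et al. [13] extended this program and its guarantee to the tensor nuclear norm (TNN).

The convex program can tolerate dense errors if their signs are random. Ganesh et al. [7] proved this for any fixed corruption rate below one. Chen et al. [6] showed that a clean fraction $p$ suffices when $p^2\gtrsim \mu r\log^6 n/n$, where $\mu$ is the incoherence. This is roughly the square root of the fraction needed when the corrupted positions are known [4]. McCoy and Tropp [14] and Amelunxen et al. [1] obtained sharp thresholds for convex demixing when one component is randomly rotated. On the nonconvex side, Gong et al. [9] proved that the truth is a sharp local minimum of a factorized $\ell_1$ model. He et al. [10] derived a phase diagram for a message passing algorithm, conditional on a Gaussian equivalence conjecture.

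Ratios of norms are attractive nonconvex penalties because they are scale invariant and have no internal parameter. Rahimi et al. [16] and Xu et al. [18] studied local optimality of $\ell_1/\ell_2$ for sparse vectors, including its dependence on the dynamic range. Zheng et al. introduced the tensor nuclear over Frobenius (TNF) ratio [19] and built two TRPCA models on it [20], called TNF and TNF+. Both outperformed the convex model in their experiments. They stated a local guarantee for TNF and left TNF+ open. Their theory does not say whether either ratio enlarges the set of recoverable tensors.

We show that both ratios do, and we quantify the gain. Under the $\ell_1$ loss, a corrupted entry with error $e$ pulls on the estimate with force $\operatorname{sgn}(e)$. Under $\ell_1/\ell_F$, the force is $\operatorname{sgn}(e)-e/a$, where the denominator automatically selects the constant $a$ that minimizes its mean square. The TNF ratio acts in the same way on the singular values. Our main contributions are the following.

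- We prove a recovery guarantee for TNF+ for all incoherent tensors. It covers majority corruption with arbitrary signs, and it reaches the sampling rate of matrix completion when the errors have equal magnitude (Theorem 1).
- We find the exact phase transitions of TNF and TNF+ for Gaussian factors, and prove that they lie strictly beyond the reach of the convex model (Theorems 2 and 3).
- We give a polynomial-time algorithm that attains these transitions, for TNF+ under a condition on the error density (Theorem 4).

Section 2 presents the models and the general guarantee. Section 3 gives the phase transitions, Sect. 4 the algorithm, and Sect. 5 the conclusions. The proofs are in the appendices.

## 2 Ratio-based TRPCA models and recovery guarantee

### 2.1 Notations and preliminary

Tensors are real and of size $n\times n\times n_3$ unless stated otherwise. We put $N=n^2n_3$, index entries by $\omega$, and write $\mathbf e_\omega$ for the unit tensors. The norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ and the inner product are entrywise.

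Let $\bar A^{(k)}$ be the $k$-th frontal slice of $\mathcal A$ after the discrete Fourier transform along the tubes. The t-product $*$ multiplies these Fourier slices, and

$$\|\mathcal A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_*,\qquad \|\mathcal A\|=\max_k\|\bar A^{(k)}\|=\|\operatorname{bcirc}(\mathcal A)\|,$$

where $\operatorname{bcirc}(\mathcal A)$ is the block circulant matrix of the frontal slices.

We observe $\mathcal X=\mathcal L_0+\mathcal E_0$, where $\mathcal L_0$ has tubal rank $r$ and skinny t-SVD factors $\mathcal U,\mathcal V$. In a Fourier slice of rank below $r$, the surplus columns of the factors are set to zero. Put $\Pi_U=\mathcal U*\mathcal U^*$, $\Pi_V=\mathcal V*\mathcal V^*$, and

$$\mathcal P_T\mathcal H=\Pi_U*\mathcal H+\mathcal H*\Pi_V-\Pi_U*\mathcal H*\Pi_V,\qquad \mathcal H^\perp=\mathcal H-\mathcal P_T\mathcal H.$$

We use the following standard facts [13]:

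$$|\langle\mathcal A,\mathcal H\rangle|\le\|\mathcal A\|\|\mathcal H\|_*,\qquad \|\mathcal L_0\|_*\le\sqrt r\|\mathcal L_0\|_F,$$

$$\partial\|\mathcal L_0\|_*=\{\mathcal U*\mathcal V^*+\mathcal W:\ \mathcal P_T\mathcal W=0,\ \|\mathcal W\|\le1\}.$$

The set of clean entries is $\Gamma$, and $\mathcal P_\Gamma$ sets all other entries to zero.

### 2.2 The TNF and TNF+ models

With $\mathcal E=\mathcal X-\mathcal L$, the two models of [20] minimize

$$\text{TNF:}\quad\frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda\|\mathcal E\|_1,\qquad\qquad \text{TNF+:}\quad\frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda\frac{\|\mathcal E\|_1}{\|\mathcal E\|_F}.$$

Up to a positive factor, their Clarke subgradients at $\mathcal L$ are

$$\Xi=\Lambda(\mathcal L)\big(\mathcal A-s(\mathcal L)\mathcal L\big)-\big(\mathcal S-c(\mathcal E)\mathcal E\big),\qquad \mathcal A\in\partial\|\mathcal L\|_*,\quad\mathcal S\in\partial\|\mathcal E\|_1.\tag{1}$$

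Here $s(\mathcal L)=\|\mathcal L\|_*/\|\mathcal L\|_F^2$. For TNF+, we have $c(\mathcal E)=\|\mathcal E\|_1/\|\mathcal E\|_F^2$ and $\Lambda(\mathcal L)=\|\mathcal E\|_F/(\lambda\|\mathcal L\|_F)$. For TNF, we have $c(\mathcal E)=0$ and $\Lambda(\mathcal L)=1/(\lambda\|\mathcal L\|_F)$. Two tensors govern the analysis:

$$\mathcal D=\mathcal U*\mathcal V^*-s(\mathcal L_0)\mathcal L_0,\qquad \mathcal G=\operatorname{sgn}(\mathcal E_0)-c(\mathcal E_0)\mathcal E_0.$$

Along $\mathcal L=t\mathbf e_\omega$ with $t\to\infty$, the TNF+ objective tends to $1+\lambda$. This is below its value at the truth whenever $\|\mathcal L_0\|_*>\|\mathcal L_0\|_F$, so a recovery statement must restrict the domain.

**Definition 1** (sharpness). A model is *sharp with radius $h$ and slope $\alpha>0$* if

$$\langle\Xi,\mathcal H\rangle\ge\alpha\|\mathcal H\|_1$$

for every $\mathcal H$ with $\|\mathcal H\|_\infty\le h$ and every $\Xi$ of the form (1) at $\mathcal L_0+\mathcal H$.

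The objective of a sharp model increases strictly along every ray from $\mathcal L_0$ within this box. On any convex subset of the box containing $\mathcal L_0$, the truth is therefore the unique minimizer and the only stationary point.

### 2.3 Recovery guarantee

**Definition 2** (incoherence). The tensor $\mathcal L_0$ is *$\mu$-incoherent*, with $\mu\ge1$, if

$$\max_\omega\|\mathcal P_T\mathbf e_\omega\|_F^2\le\mu r/n,\qquad\|\mathcal D\|_\infty\le\sqrt{\mu r/N}.$$

Up to a constant factor in $\mu$, this follows from the conditions of [13, 20] with parameter $\mu n_3$, together with $\|\mathcal L_0\|_\infty\le\sqrt{\mu/N}\|\mathcal L_0\|_F$. The second inequality is automatic when all nonzero singular values are equal.

**Definition 3** (error model). Each entry belongs to $\Gamma$ with probability $p$. Every other entry has error $\varsigma_\omega\zeta_\omega$. The magnitudes $\zeta_\omega$ are copies of a random variable $\zeta>0$, and the signs $\varsigma_\omega=\pm1$ satisfy $|\mathbb E\varsigma_\omega|\le\chi$. All these choices are independent. The *scale* and *dispersion* of the errors are

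$$a=\frac{\mathbb E\zeta^2}{\mathbb E\zeta},\qquad \beta=1-\frac{(\mathbb E\zeta)^2}{\mathbb E\zeta^2}=\mathbb E\Big(1-\frac\zeta a\Big)=\mathbb E\Big(1-\frac\zeta a\Big)^2.\tag{2}$$

Thus $\chi=0$ means symmetric signs, and $\chi=1$ allows any fixed sign pattern.

**Theorem 1.** *For each $K\ge1$ there is a constant $C$ with the following property. Let $\mathcal L_0$ be $\mu$-incoherent, and let $\mathcal E_0$ follow Definition 3 with $\zeta\le K\,\mathbb E\zeta$ and $p\le1-1/n$. Suppose that*

$$m:=p-(1-p)\chi\beta>0,\qquad m^2\ge C^4(p+\beta)\frac{\mu r\log N}{n}.\tag{3}$$

*Then, with probability at least $1-N^{-5}$, for every $\lambda$ in the nonempty range*

$$C\sqrt{(p+\beta)nn_3\log N}\le\frac{\|\mathcal E_0\|_F}{\lambda\|\mathcal L_0\|_F}\le\frac mC\sqrt{\frac N{\mu r}},\tag{4}$$

*the TNF+ model is sharp with slope $m/4$ and radius*

$$h=C^{-1}\min\big\{ma,\ \|\mathcal L_0\|_F/\sqrt N,\ \|\mathcal E_0\|_F/\sqrt N\big\}.$$

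We point out two consequences.

*Errors of equal magnitude act as erasures.* If $\beta=0$, as in the synthetic experiments of [20], then (3) reads $p\gtrsim\mu r\log N/n$. For matrices, this is the order needed for completion with known positions [4]. Since $\mathcal G=0$ in this case, the signs may even be chosen after $\Gamma$ is revealed.

*The breakdown fraction is $1/(1+\beta)$.* With arbitrary signs, any fixed corruption rate $1-p<1/(1+\beta)$ is allowed, up to rank of order $n/(\mu\log N)$. For magnitudes uniform on $(0,1)$, the bound is $4/5$.

This fraction cannot be raised. Let $\mathcal L_0$ be the all-ones tensor and let all signs be positive. Scaling $\mathcal L_0$ up leaves the first ratio unchanged, while the derivative of the loss is a positive multiple of

$$|\Gamma|-\langle\mathcal G,\mathcal L_0\rangle=N\big(p-(1-p)\beta+o(1)\big).$$

This is negative beyond the stated fraction. For the $\ell_1$ loss, $\beta$ is replaced by $1$, so TNF breaks down at $1/2$.

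## 3 Phase transitions of the TNF and TNF+ models

We now consider Gaussian factors, as in the synthetic experiments of [20], and let $n\to\infty$.

**A1:** The length $n_3$ is fixed, and $n^\eta\le r\le n^{1-\eta}$ for a fixed $\eta>0$. Also $\mathcal L_0=\mathcal P*\mathcal Q/\sqrt{rn_3}$, where $\mathcal P\in\mathbb R^{n\times r\times n_3}$ and $\mathcal Q\in\mathbb R^{r\times n\times n_3}$ have independent standard normal entries.

**A2:** The errors are independent of $\mathcal P,\mathcal Q$ and follow Definition 3 with $\chi=0$. The law of $\zeta$ is fixed and has a finite exponential moment.

We set $\beta_*=1$ for the $\ell_1$ loss. For the $\ell_1/\ell_F$ loss, we set $\beta_*=\beta$ and assume $\beta>0$. One further condition gives a larger radius.

**A3:** Near $0$, the variable $\zeta$ has a Lipschitz density $f$ with $f(0)\ge1/a$.

Gaussian errors satisfy A3 with equality, and Laplace errors satisfy it strictly.

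**Theorem 2.** *Assume A1–A2 and $p^2n/r\to\theta\in(\pi\beta_*,\infty)$. Take $\lambda=p^{1/3}n^{-3/2}$ for TNF and $\lambda=p^{1/3}n^{-1/2}$ for TNF+. There is a constant $c_1>0$ such that, with probability tending to one:*

*(i) the model is sharp with radius $c_1p$ and slope $c_1p$;*

*(ii) for TNF, and for TNF+ under A3, it is sharp with radius $p^{3/4}$ and slope $c_1p$.*

Call a function $R$ *spectral* if it is invariant under left and right t-multiplication by orthogonal tensors. Every surrogate of the tubal rank defined through singular values is spectral.

**Theorem 3.** *Assume A1–A2, and consider the sum of $R(\mathcal L)$ and $\lambda$ times the $\ell_1$ or $\ell_1/\ell_F$ loss. In either of the following cases, with probability tending to one, there is no $\lambda>0$ for which $\mathcal L_0$ is a local minimizer:*

*(i) $R$ is any spectral function and $\limsup p^2n/r<\pi\beta_*$;*

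*(ii) $R$ is the TNN and $\limsup p^2n/r<3\pi\beta_*$.*

Theorem 2 and Theorem 3(i) match. Hence, for either loss, the TNF ratio has the best threshold among all spectral regularizers. Table 1 lists the largest recoverable ranks.

**Table 1.** Largest recoverable value of $r/n$, to leading order.

| Model | Errors | Largest $r/n$ | Gain over convex model |
|---|---|---|---|
| TNN with $\ell_1$ | any in A2 | at most $p^2/(3\pi)$ | 1 |
| TNF | any in A2 | $p^2/\pi$ | at least 3 |
| TNF+ | Laplace | $2p^2/\pi$ | at least 6 |
| TNF+ | Gaussian | $p^2/(\pi-2)$ | at least 8.25 |
| TNF+ | $\pm1$ | $\gtrsim p/\log n$ (Theorem 1) | unbounded |

**Remark 1.** Theorem 1 of [20] asserts local minimality for TNF down to clean fractions of the completion order. It cannot hold in that whole range. For $n_3=1$, $r=\lfloor n^{0.1}\rfloor$, $p=n^{-0.7}$ and $\pm1$ errors, it contradicts Theorem 3(i). The proof in [20] takes the corruption rate to be small. Our Theorem 1 shows that, for these errors, the range is valid for TNF+.

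## 4 Algorithmic developments

### 4.1 Numerical algorithm

We use the normalized subgradient method with geometric steps, due to Goffin [8].

**Algorithm 1.** The inputs are $\mathcal X$, $\lambda$, a radius $h$, and an initial tensor $\mathcal L^{(0)}$. Put $R_k=h\sqrt N(1-N^{-4})^{k/2}$. For $k=0,1,\dots$:

1. Compute any $\Xi$ of the form (1) at $\mathcal L^{(k)}$. Stop if $\Xi=0$.
2. Form $\mathcal L^{(k)}-N^{-2}R_k\,\Xi/\|\Xi\|_F$.
3. Obtain $\mathcal L^{(k+1)}$ by clipping this tensor to the box $\|\mathcal L-\mathcal L^{(0)}\|_\infty\le h/2$.

### 4.2 Convergence analysis and complexity

**Theorem 4.** *(i) Suppose that the conclusion of Theorem 1 or 2 holds with radius $h$, and that $\|\mathcal L^{(0)}-\mathcal L_0\|_\infty\le h/2$. Then $\|\mathcal L^{(k)}-\mathcal L_0\|_F\le R_k$ for all $k$.*

*(ii) In the setting of Theorem 2(ii), the initialization*

$$\mathcal L^{(0)}=\frac rN\,\mathcal X*\mathcal X^**\mathcal X$$

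*meets this requirement for $h=p^{3/4}$, with probability tending to one.*

Each iteration costs one t-SVD, and accuracy $\epsilon$ takes $O(N^4\log(hN/\epsilon))$ iterations. We have not optimized this count. In particular, the three middle rows of Table 1 are attained in polynomial time.

## 5 Conclusions

We established a recovery theory for TNF+ and found the exact phase transitions of both ratio models. The two denominators give separate gains in recoverable rank: a factor of at least three from the low-rank term, and a factor $1/\beta$ from the loss.

The results have several limits. Theorem 1 is local, and we provide an initialization only in the setting of Theorem 2(ii). The exact thresholds assume fixed $n_3$ and sublinear rank, and the constant for $\beta=0$ is not determined. Theorem 3 concerns the stated models, not all algorithms. Finally, our convergence result does not cover the ADMM scheme of [20].

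## Appendix A. Proof of Theorem 1

### A.1 Preliminary lemmas

The first lemma isolates the nonconvexity of a ratio in one quadratic term. Let

$$J(\mathcal H)=2\sum_{\omega:\ 0<(\mathcal E_0)_\omega/\mathcal H_\omega<1}|\mathcal H_\omega|.$$

The sum runs over the corrupted entries whose sign is reversed in $\mathcal E_0-\mathcal H$.

**Lemma 1.** *Let $\mathcal L=\mathcal L_0+\mathcal H$ with $\|\mathcal H\|_F\le\delta\min\{\|\mathcal L_0\|_F,\|\mathcal E_0\|_F\}$ and $\delta\le1/4$. For either model there are $\tau,\tau'\in[1-2\delta,1+2\delta]$ such that*

$$\begin{aligned}\langle\Xi,\mathcal H\rangle\ge{}&\Lambda(\mathcal L)\big\{\tau\|\mathcal H^\perp\|_*+\tau\langle\mathcal D,\mathcal H\rangle-s(\mathcal L_0)\|\mathcal H\|_F^2\big\}\\&+\tau'\big\{\|\mathcal P_\Gamma\mathcal H\|_1-\langle\mathcal G,\mathcal H\rangle\big\}+\min(\tau',1)J(\mathcal H)-c(\mathcal E_0)\|\mathcal H\|_F^2.\end{aligned}\tag{5}$$

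*Proof.* Let $\nu$ be a norm, $z\in\partial\nu(x)$ and $z_0\in\partial\nu(x_0)$. Put $c_0=\nu(x_0)/\|x_0\|_F^2$ and $\tau=\langle x,x_0\rangle/\|x\|_F^2$. Then

$$\begin{aligned}\Big\langle z-\frac{\nu(x)}{\|x\|_F^2}x,\ x-x_0\Big\rangle={}&\tau\big(\nu(x)-\langle z_0,x\rangle\big)+\big(\nu(x_0)-\langle z,x_0\rangle\big)\\&+\tau\langle z_0-c_0x_0,\,x-x_0\rangle-c_0\|\tau x-x_0\|_F^2.\end{aligned}\tag{6}$$

Indeed, both sides equal $\tau\nu(x)-\langle z,x_0\rangle$. This follows from $\langle z,x\rangle=\nu(x)$, $\langle z_0,x_0\rangle=\nu(x_0)$ and $\|\tau x-x_0\|_F^2=\|x_0\|_F^2-\tau\langle x,x_0\rangle$.

Since $\tau x$ is the projection of $x_0$ onto the line through $x$, we have $\|\tau x-x_0\|_F\le\|x-x_0\|_F$. Also $|\tau-1|\le\|x-x_0\|_F/\|x\|_F$.

Apply (6) to the TNN with $x=\mathcal L$, $x_0=\mathcal L_0$ and $z_0=\mathcal U*\mathcal V^*$. The first parenthesis on the right is at least $\|\mathcal H^\perp\|_*$, and the second is nonnegative. This gives the first line of (5).

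Next apply (6) to the $\ell_1$ norm with $x=\mathcal E_0-\mathcal H$, $x_0=\mathcal E_0$ and $z_0=\operatorname{sgn}(\mathcal E_0)$. Every entry contributes a nonnegative amount to each parenthesis. A clean entry contributes $|\mathcal H_\omega|$ to the first. A reversed entry contributes $2(|\mathcal H_\omega|-\zeta_\omega)$ to the first and $2\zeta_\omega$ to the second. This gives the second line of (5) for TNF+.

For TNF, $-\langle\mathcal S,\mathcal H\rangle$ equals the sum of the same two parentheses minus $\langle\mathcal G,\mathcal H\rangle$. Hence (5) holds with $\tau'=1$. ∎

The next lemma replaces the golfing scheme. Symmetrization and contraction are familiar in low-rank estimation [15]. Here we apply them in a norm that uses $\|\mathcal H\|_1$ to control the tangent component, so that no additive error remains.

**Lemma 2.** *Let $\kappa\ge\max_\omega\|\mathcal P_T\mathbf e_\omega\|_F^2$. Let $f_\omega:\mathbb R\to\mathbb R$ be independent random functions with $f_\omega(0)=0$, whose Lipschitz constants satisfy $\xi_\omega\le K$ and $\mathbb E\xi_\omega^2\le v$. Define*

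$$a_1=\sqrt{v\kappa\log N}+K\kappa\log N,\qquad a_2=\sqrt{vnn_3\log N}+K\log N,$$

*and $\mathcal N(\mathcal H)=a_1\|\mathcal H\|_1+a_2\|\mathcal H^\perp\|_*$. There is an absolute constant $C_0$ such that, for each $t>0$, with probability at least $1-N^{-10}$,*

$$\sup_{\mathcal N(\mathcal H)\le t}\Big|\sum_\omega\big(f_\omega(\mathcal H_\omega)-\mathbb Ef_\omega(\mathcal H_\omega)\big)\Big|\le C_0t.$$

*Proof.* Let $\varepsilon_\omega$ be independent symmetric signs, and put $\mathcal Y_\omega=\varepsilon_\omega\xi_\omega$ and $q=\log N$. By symmetrization, the $L^q$ norm of the supremum is at most twice that of $\sup|\sum\varepsilon_\omega f_\omega(\mathcal H_\omega)|$.

The contraction principle [12, Theorem 4.12] states that composing the coefficients of a Rademacher process with 1-Lipschitz maps vanishing at zero at most doubles the $L^q$ norm of its absolute supremum. Apply it conditionally on the $f_\omega$. The norm of interest is then at most four times the $L^q$ norm of $\sup|\langle\mathcal Y,\mathcal H\rangle|$. Moreover,

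$$|\langle\mathcal Y,\mathcal H\rangle|=|\langle\mathcal P_T\mathcal Y,\mathcal H\rangle+\langle\mathcal Y,\mathcal H^\perp\rangle|\le M\,\mathcal N(\mathcal H),\qquad M=\max\Big\{\frac{\|\mathcal P_T\mathcal Y\|_\infty}{a_1},\frac{\|\mathcal Y\|}{a_2}\Big\}.$$

We use Bernstein's inequality [17, Theorem 1.6]. For independent centered $d\times d$ matrices of norm at most $B$ and variance parameter $V$, the norm of the sum exceeds $u$ with probability at most $2d\exp(-u^2/(2V+2Bu/3))$.

Each entry of $\mathcal P_T\mathcal Y$ is such a sum with $d=1$, $B=K\kappa$ and $V\le v\kappa$. The matrix $\operatorname{bcirc}(\mathcal Y)=\sum\mathcal Y_\omega\operatorname{bcirc}(\mathbf e_\omega)$ is such a sum with $d=nn_3$, $B=K$ and $V\le vnn_3$. Thus $\mathbb P(M>C'u)\le N^{-u}$ for $u\ge1$ and an absolute $C'$. The $L^q$ norm of $M$ is therefore bounded, and Markov's inequality finishes the proof. ∎

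If the $f_\omega$ are positively homogeneous, the case $t=1$ bounds the deviation by $C_0\mathcal N(\mathcal H)$ for all $\mathcal H$ simultaneously.

### A.2 Proof of recovery guarantee

Rescale so that $a=1$. Then $\zeta\le K$ and $\mathbb E\zeta^2=\mathbb E\zeta\ge1/K$. Write $v=p+\beta$ and $\kappa=\mu r/n$. Since $m\le v$, condition (3) gives $m\ge C^4\kappa\log N$. Below, $C_K$ denotes constants depending only on $K$, and $C$ is chosen large compared with them.

Let $\mathcal G'=\operatorname{sgn}(\mathcal E_0)-\mathcal E_0$. We have

$$c(\mathcal E_0)-1=\|\mathcal E_0\|_F^{-2}\sum_{\omega\notin\Gamma}\zeta_\omega(1-\zeta_\omega).$$

The sum is centered and has variance at most $(1-p)NK^2\beta$. Since $(1-p)N\ge n$, Bernstein's inequality for the numerator and denominator gives, with probability at least $1-N^{-10}$,

$$|c(\mathcal E_0)-1|\le C_K\big(\sqrt{\beta\log N/n}+\log N/n\big)\le m/(8K).$$

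In particular, $\|\mathcal G-\mathcal G'\|_\infty\le m/8$.

Take $f_\omega(x)=|x|$ on $\Gamma$ and $f_\omega(x)=-\mathcal G'_\omega x$ elsewhere. By (2), we have $\mathbb Ef_\omega(x)\ge m|x|$, $\xi_\omega\le K$ and $\mathbb E\xi_\omega^2\le v$. Condition (3) gives $C_0a_1\le m/8$ and $a_2\le2\sqrt{vnn_3\log N}$. Lemma 2 then yields, for all $\mathcal H$,

$$\|\mathcal P_\Gamma\mathcal H\|_1-\langle\mathcal G,\mathcal H\rangle\ge\tfrac34m\|\mathcal H\|_1-2C_0\sqrt{vnn_3\log N}\,\|\mathcal H^\perp\|_*.\tag{7}$$

Now let $\|\mathcal H\|_\infty\le h$. Lemma 1 applies with $\delta=1/C$, so $\tau$, $\tau'$ and $\Lambda(\mathcal L)/\Lambda(\mathcal L_0)$ lie in $[0.9,1.1]$. Insert (7) into (5) and discard $J\ge0$. The lower bound in (4) makes the coefficient of $\|\mathcal H^\perp\|_*$ nonnegative.

For the remaining terms, use the upper bound in (4), together with $s(\mathcal L_0)\le\sqrt r/\|\mathcal L_0\|_F$ and $\|\mathcal H\|_F^2\le h\|\mathcal H\|_1$. Each of

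$$\Lambda(\mathcal L)\tau|\langle\mathcal D,\mathcal H\rangle|,\qquad\Lambda(\mathcal L)s(\mathcal L_0)\|\mathcal H\|_F^2,\qquad c(\mathcal E_0)\|\mathcal H\|_F^2$$

is at most $(2m/C)\|\mathcal H\|_1$. Hence $\langle\Xi,\mathcal H\rangle\ge(m/4)\|\mathcal H\|_1$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminary estimates

We write $Y\prec y$, or $Y=O_\prec(y)$, if $\mathbb P(|Y|>n^\delta y)\le n^{-A}$ for all fixed $\delta,A>0$ and all large $n$. Such bounds survive unions over polynomially many indices. Put

$$\sigma=\sqrt{N/r},\qquad\epsilon_n=r^{-1/2}+(r/n)^{1/2}\le2n^{-\eta/2}.$$

Up to conjugate symmetry, the Fourier slices of $\mathcal P$ and $\mathcal Q$ are independent real or complex Gaussian matrices. The corresponding slices of $\Pi_U$ and $\Pi_V$ are therefore independent, uniformly distributed projections of rank $r$.

Let $\Pi$ be a uniformly distributed projection of rank $r$ or $r-1$ inside a fixed subspace $S$ of codimension at most two. For fixed $x\in S$, rotation invariance gives

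$$\Pi x=tx+\sqrt{t(1-t)}\,\|x\|_2\,w,\qquad t=\frac rn\big(1+O_\prec(r^{-1/2})\big).\tag{8}$$

Here $t$ has a beta distribution, and $w$ is uniform on the unit sphere of $S\cap x^\perp$. In particular, $\|w\|_\infty\prec n^{-1/2}$. It follows that $\|\Pi_U*\mathbf e_\omega\|_F^2$ and $\|\mathbf e_\omega*\Pi_V\|_F^2$ equal $(r/n)(1+O_\prec(\epsilon_n))$, and that $\|\Pi_U*\mathbf e_\omega*\Pi_V\|_F\prec r/n$.

The usual bounds on extreme singular values of Gaussian matrices show that all nonzero singular values of the Fourier slices of $\mathcal L_0$ are $\sigma(1+O_\prec(\sqrt{r/n}))$. Hence $\|\mathcal D\|\prec\sqrt{r/n}$. Each column of a Fourier slice of $\mathcal D=\mathcal D*\Pi_V$ thus has norm $O_\prec(r/n)$, and its direction is uniform. Therefore

$$\|\mathcal D\|_\infty\prec rn^{-3/2},\qquad\|\mathcal L_0\|_F=\sqrt N\big(1+O_\prec(\epsilon_n)\big).\tag{9}$$

Let $\mathcal G'=\operatorname{sgn}(\mathcal E_0)-\mathcal E_0/a$ for the ratio loss, and $\mathcal G'=\operatorname{sgn}(\mathcal E_0)$ for the $\ell_1$ loss. Its entries are independent and symmetric, with variance $(1-p)\beta_*$ and uniformly bounded moments of each order. Bernstein's inequality, after truncation, gives

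$$\|\mathcal G'\|_\infty\prec1,\qquad\|\mathcal G'\|\prec\sqrt n,\qquad\|\mathcal G-\mathcal G'\|_\infty\prec1/n.\tag{10}$$

For the ratio loss, the last bound comes from $c(\mathcal E_0)-1/a\prec1/n$.

### B.2 A bound with the exact constant

**Lemma 3.** *For each fixed $\epsilon>0$, with probability tending to one, all $\mathcal H$ satisfy*

$$|\langle\mathcal G',\mathcal H\rangle|\le(1+\epsilon)\sqrt{\pi\beta_*r/n}\,\|\mathcal H\|_1+n^{1/2+\eta/10}\|\mathcal H^\perp\|_*.$$

*Proof.* Put $\rho^2=2(1-p)\beta_*r/n$ and $\mathcal B=\mathcal P_T\mathcal G'/\rho$. Let $\gamma$ be standard normal and set

$$\varphi(x)=\frac{\tanh(Mx)}{\mathbb E[\gamma\tanh(M\gamma)]},\qquad\psi(x)=\varphi(x)-x.$$

Fix $M$ so large that $\|\varphi\|_\infty\le(1+\epsilon/2)\sqrt{\pi/2}$. The function $\psi$ is odd and has bounded first and second derivatives. Gaussian integration by parts gives $\mathbb E\psi'(\gamma)=0$.

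Apply these functions entrywise and put $\Psi=\psi(\mathcal B)$. Then

$$\langle\mathcal G',\mathcal H\rangle=\rho\langle\varphi(\mathcal B)-\mathcal P_T\Psi,\mathcal H\rangle+\langle\mathcal G'-\rho\Psi,\mathcal H^\perp\rangle.$$

By (10), it suffices to prove that $\rho\|\Psi\|\prec\sqrt n$ and $\|\mathcal P_T\Psi\|_\infty\prec\epsilon_n$.

*Step 1: concentration in the signs.* Condition on $\mathcal P$, $\mathcal Q$ and the absolute values of the entries of $\mathcal G'$. For fixed $\mathcal Y$, the variable $Z=\rho\langle\mathcal Y,\Psi\rangle$ is an odd function of the signs, so it is centered.

Let $(P_{\omega\omega'})$ be the matrix of $\mathcal P_T$, and let $\circ$ denote the entrywise product. By Taylor's theorem, reversing the sign at $\omega$ changes $Z$ by at most

$$2|\mathcal G'_\omega|\,\big|\big(\mathcal P_T(\mathcal Y\circ\psi'(\mathcal B))\big)_\omega\big|+2\|\psi''\|_\infty\frac{|\mathcal G'_\omega|^2}{\rho}\sum_{\omega'}P_{\omega\omega'}^2|\mathcal Y_{\omega'}|.$$

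The symmetric matrix $(P_{\omega\omega'}^2)$ has row sums $P_{\omega\omega}\prec r/n$, which bound its norm. The sum of the squared changes is therefore at most $V\|\mathcal Y\|_F^2$, where $V\prec1$ depends neither on the signs nor on $\mathcal Y$.

A function on the discrete cube whose squared changes always sum to at most $v$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/v}$ [2, Theorem 5.3]. Taking $\mathcal Y=\Pi_U*\mathbf e_\omega*\Pi_V$ gives

$$\|\Pi_U*\Psi*\Pi_V\|_\infty\prec\sqrt{r/n}.$$

For unit vectors $x,y$, the form $\operatorname{Re}x^*\bar\Psi^{(k)}y$ equals $\langle\mathcal Y,\Psi\rangle$ for some $\mathcal Y$ with $\|\mathcal Y\|_F\le\sqrt{n_3}$. A union bound over nets of size $e^{O(n)}$ gives $\rho\|\Psi\|\prec\sqrt n$.

*Step 2: one lateral slice is nearly Gaussian.* Fix $j$. Let $b$ and $g$ be the $j$-th lateral slices of $\mathcal G'*\Pi_V$ and $\mathcal G'-\mathcal G'*\Pi_V$, respectively. Both are independent of $\mathcal P$. The $j$-th lateral slice of $\mathcal B$ is $(b+y)/\rho$, where $y=\Pi_U*g$.

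Given $\mathcal Q$, the $n$ tubes of $b$ are independent and identically distributed. Each entry $b_{ik}$ is a linear form in $\mathcal G'$. Its coefficients are $O_\prec(r/n)$, and their squares sum to $(r/n)(1+O_\prec(\epsilon_n))$. By the Berry–Esseen bound in Wasserstein distance, the conditional law of $b_{ik}/\rho$ is within $O_\prec(\epsilon_n)$ of the centered normal law with variance $1/2$. Also,

$$\|b\|_\infty\prec\rho,\qquad\|g\|_\infty\prec1,\qquad\|\bar g^{(k)}\|_2^2=(1-p)\beta_*nn_3\big(1+O_\prec(\epsilon_n)\big).$$

Apply (8) to each $\bar g^{(k)}$. We may realize $w$ as the normalized projection of $\bar z^{(k)}$ onto $(\bar g^{(k)})^\perp$, where $z$ is a standard Gaussian lateral slice independent of $(\mathcal G',\mathcal Q)$. This projection changes each entry of $\bar z^{(k)}$ by $O_\prec(n^{-1/2})$. Consequently,

$$\|y/\rho-z/\sqrt2\|_\infty\prec\epsilon_n.\tag{11}$$

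Given $\mathcal Q$, the variables $z_{ik'}\psi(b_{ik}/\rho+z_{ik}/\sqrt2)$ are independent over $i$. Their mean is zero if $k'\ne k$. If $k'=k$, it is

$$2^{-1/2}\,\mathbb E\psi'(b_{ik}/\rho+z_{ik}/\sqrt2)=O_\prec(\epsilon_n),$$

because $\psi'$ is Lipschitz and $\mathbb E\psi'(\gamma)=0$. Their average over $i$ is therefore $O_\prec(\epsilon_n)$. Let $u$ be the $j$-th lateral slice of $\Psi$. Using (11) and taking Fourier transforms, we get

$$|\langle\bar y^{(k)},\bar u^{(k)}\rangle|\prec\rho n\epsilon_n.\tag{12}$$

*Step 3: conditioning on $y$.* Condition on $(\mathcal G',\mathcal Q,y)$, which determines $u$. Fix a frequency and omit its index. The corresponding slice of $\Pi_U$ is the sum of the projection onto $\bar y$ and a uniformly distributed projection $\Pi'$ of rank $r-1$ inside $S=\{\bar y,\bar g-\bar y\}^\perp$.

By (11), $\|\bar y\|_\infty\prec\rho$ and $\|\bar y\|_2^2=\frac12\rho^2nn_3(1+O_\prec(\epsilon_n))$. By (12), the projection of $\bar u$ onto $\bar y$ thus has entries $O_\prec(\epsilon_n)$.

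The vectors $\bar y$ and $\bar g-\bar y$ are orthogonal, and after normalization their entries are $O_\prec(n^{-1/2})$. Since $\|\bar u\|_\infty\prec1$, the projection $x$ of $\bar u$ onto $S$ satisfies $\|x\|_\infty\prec1$. Then (8) gives $\|\Pi'\bar u\|_\infty=\|\Pi'x\|_\infty\prec\sqrt{r/n}$.

A union bound over $j$ proves $\|\Pi_U*\Psi\|_\infty\prec\epsilon_n$. Transposition gives the same bound for $\Psi*\Pi_V$. Together with Step 1, this proves $\|\mathcal P_T\Psi\|_\infty\prec\epsilon_n$. ∎

### B.3 Proof of sharpness

Let $\|\mathcal H\|_\infty\le p^{3/4}$. The estimates below hold uniformly in $\mathcal H$, with probability tending to one. We have $r/n\asymp p^2$, $\tau,\tau'=1+O(p^{3/4})$, and

$$\Lambda:=\Lambda(\mathcal L)\asymp n^{1/2}p^{-1/3}\gtrsim n^{1/2+\eta/6}.$$

By (9), both $\Lambda|\langle\mathcal D,\mathcal H\rangle|$ and $\Lambda s(\mathcal L_0)\|\mathcal H\|_F^2$ are $o(p)\|\mathcal H\|_1$.

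Apply Lemma 2 conditionally on $\mathcal L_0$, with $f_\omega(x)=|x|\mathbf 1_{\omega\in\Gamma}$, $v=p$ and $\kappa=3r/n$. It gives

$$\|\mathcal P_\Gamma\mathcal H\|_1\ge(1-o(1))p\|\mathcal H\|_1-o(\Lambda)\|\mathcal H^\perp\|_*.$$

Since $\theta>\pi\beta_*$, we can choose $\epsilon$ in Lemma 3 so that (5) and (10) give, for a constant $c_2>0$,

$$\langle\Xi,\mathcal H\rangle\ge c_2p\|\mathcal H\|_1+\frac\Lambda2\|\mathcal H^\perp\|_*+\big(1-O(p^{3/4})\big)J(\mathcal H)-c(\mathcal E_0)\|\mathcal H\|_F^2.\tag{13}$$

For TNF the last term vanishes, which proves both claims. For TNF+, it is at most $(c_2p/2)\|\mathcal H\|_1$ in absolute value when $\|\mathcal H\|_\infty\le c_1p$ and $c_1$ is small. This proves (i).

It remains to show that, under A3, $J$ cancels the last term when $c_1p\le\|\mathcal H\|_\infty\le p^{3/4}$. Put $\delta=p^{1/3}$. If $\omega\notin\Gamma$ and $\zeta_\omega\le p^{3/4}$, define

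$$f_\omega(x)=\frac2\delta\Big[(\varsigma_\omega x-\zeta_\omega)_+-\big((1-\delta)\varsigma_\omega x-\zeta_\omega\big)_+\Big].$$

Otherwise set $f_\omega=0$. Then $J(\mathcal H)\ge\sum f_\omega(\mathcal H_\omega)$. For $|x|\le p^{3/4}$,

$$\mathbb Ef_\omega(x)=\frac{1-p}\delta\int_{(1-\delta)|x|}^{|x|}\mathbb P(\zeta<t)\,dt=\big(f(0)+O(\delta)\big)x^2.$$

Lemma 2 applies with $K=4/\delta$ and $v=O(p^{3/4}/\delta^2)=O(p^{1/12})$. These values give $a_1=o(p)$ and $a_2=o(\Lambda)$. On the range of $\mathcal H$ considered, $\mathcal N(\mathcal H)$ lies between two fixed powers of $N$. A union bound over $O(\log N)$ dyadic values of $t$ therefore gives

$$J(\mathcal H)\ge\big(f(0)-O(\delta)\big)\|\mathcal H\|_F^2-o(p)\|\mathcal H\|_1-o(\Lambda)\|\mathcal H^\perp\|_*.$$

Finally, $f(0)\ge1/a=c(\mathcal E_0)+o(\delta)$, and $\delta\|\mathcal H\|_F^2\le p^{13/12}\|\mathcal H\|_1$. Substitution into (13) proves (ii). ∎

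## Appendix C. Proof of Theorem 3

All limits here are in probability. The estimates of Sect. B.1 remain valid. The derivative of the loss along $\mathcal L_0+t\mathcal H$ at $t=0^+$ is a positive multiple of

$$\|\mathcal P_\Gamma\mathcal H\|_1-\langle\mathcal G,\mathcal H\rangle.$$

### C.1 Construction of a descent direction

Let $\widetilde{\mathcal G}$ be obtained from $\mathcal G'$ by filling the clean positions with independent copies of a corrupted entry of $\mathcal G'$. Its entries are independent with variance $\beta_*$, and it is independent of $\Gamma$. Define the orthogonal projection

$$\mathcal P'\mathcal H=\mathcal P_T\mathcal H-\Pi_U*\mathcal H*\Pi_V.$$

Its rank is $2r(n-r)n_3$. Put $\mathcal H_0=\mathcal P'\widetilde{\mathcal G}$ and $w=\sqrt{\beta_*r/n}$.

Chebyshev's inequality gives $\|\mathcal H_0\|_F^2=(2+o(1))Nw^2$. Also $\mathbb E\|\mathcal P'\mathcal P_\Gamma\widetilde{\mathcal G}\|_F^2\le2pNw^2$. Together with (10), these facts imply

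$$\langle\mathcal G,\mathcal H_0\rangle=(2+o(1))Nw^2.\tag{14}$$

Independence and (10) also give $\langle\mathcal G,\mathcal L_0\rangle\prec n$, which is $o(Nw)$.

For $b\in\{0,2\}$, let $\mathcal H_b=\mathcal H_0-bw\mathcal L_0$. The diagonal entries of $\mathcal P'$ are $(2+o(1))r/n$, uniformly, and their maximum bounds all its other entries. Given $\mathcal L_0$, each entry of $\mathcal H_0/w$ is therefore asymptotically normal with variance two, uniformly in Wasserstein distance.

The empirical law of the entries of $\mathcal L_0$ tends to the standard normal law in the same distance. Indeed, given $\mathcal Q$, its horizontal slices are independent and Gaussian, with entry variances $1+o(1)$. Hence

$$\mathbb E\big[\|\mathcal H_b\|_1\mid\mathcal L_0\big]=(1+o(1))Nw\sqrt{2(2+b^2)/\pi}.$$

As a function of $\widetilde{\mathcal G}$, the norm $\|\mathcal H_b\|_1$ is convex and $\sqrt N$-Lipschitz. The Efron–Stein inequality bounds its conditional variance by $O(N\log^2N)=o(N^2w^2)$. Since $\Gamma$ is independent of $\mathcal H_b$, another application of Chebyshev's inequality gives

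$$\|\mathcal P_\Gamma\mathcal H_b\|_1=pNw\sqrt{2(2+b^2)/\pi}+o(Nw^2).\tag{15}$$

### C.2 Proof of the two cases

(i) By (14) and (15), the derivative of the loss along $\mathcal H_0$ is negative if $\limsup p^2/w^2<\pi$. Let $\mathcal L_0^+$ be the slicewise pseudoinverse, and put

$$\mathcal A_1=\mathcal H_0*\mathcal L_0^+-(\mathcal H_0*\mathcal L_0^+)^*,\qquad\mathcal A_2=\mathcal L_0^+*\mathcal H_0-(\mathcal L_0^+*\mathcal H_0)^*.$$

These tensors are skew-symmetric. Since $\Pi_U*\mathcal H_0*\Pi_V=0$, they satisfy $\mathcal A_1*\mathcal L_0+\mathcal L_0*\mathcal A_2=\mathcal H_0$. The curve $\exp(t\mathcal A_1)*\mathcal L_0*\exp(t\mathcal A_2)$ thus has initial velocity $\mathcal H_0$, and every spectral function is constant on it. So $\mathcal L_0$ is not a local minimizer for any $\lambda>0$.

(ii) If $\mathcal L_0$ is a local minimizer, then for some $\Lambda>0$ and all $\mathcal H$,

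$$\Lambda\big(\langle\mathcal U*\mathcal V^*,\mathcal H\rangle+\|\mathcal H^\perp\|_*\big)+\|\mathcal P_\Gamma\mathcal H\|_1-\langle\mathcal G,\mathcal H\rangle\ge0.\tag{16}$$

The subdifferential of this convex function at zero contains zero. Hence $\|\mathcal G+\mathcal F\|\le\Lambda$ for some $\mathcal F$ supported on $\Gamma$ with $\|\mathcal F\|_\infty\le1$. Uniformly over such $\mathcal F$, we have $\|\mathcal G+\mathcal F-\widetilde{\mathcal G}\|_F=o(n)$.

The zero-frequency slice of $\widetilde{\mathcal G}$ has independent, identically distributed entries of variance $\beta_*n_3$. Its singular values obey the quarter-circle law, which a perturbation of Frobenius norm $o(n)$ does not change. Thus $\Lambda\ge(2-o(1))\sqrt{\beta_*nn_3}$.

Now take $\mathcal H=\mathcal H_2$ in (16). We have $\mathcal H_2^\perp=0$ and $\|\mathcal L_0\|_*=(1+o(1))\sqrt{rN}$, so

$$\Lambda\langle\mathcal U*\mathcal V^*,\mathcal H_2\rangle=-2w\Lambda\|\mathcal L_0\|_*\le-(4-o(1))Nw^2.$$

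With (14) and (15), inequality (16) becomes $p\sqrt{12/\pi}\ge(6-o(1))w$. This says $p^2n/r\ge3\pi\beta_*-o(1)$, contrary to the hypothesis. ∎

## Appendix D. Proof of Theorem 4

(i) The box in Algorithm 1 contains $\mathcal L_0$ and lies inside the region of sharpness. The tensors $\mathcal A-s(\mathcal L)\mathcal L$ and $\mathcal S-c(\mathcal E)\mathcal E$ are orthogonal projections of $\mathcal A$ and $\mathcal S$. Thus $\|\Xi\|_F\le\Lambda(\mathcal L)\sqrt n+\sqrt N$, which is at most $N^2$ times the slope in both theorems (for large $n$ in Theorem 2).

Put $d_k=\|\mathcal L^{(k)}-\mathcal L_0\|_F$. Clipping is nonexpansive and $\|\cdot\|_1\ge\|\cdot\|_F$, so sharpness gives

$$d_{k+1}^2\le d_k^2-2N^{-4}R_kd_k+N^{-4}R_k^2.$$

The right side is convex in $d_k$, and it is at most $R_{k+1}^2$ at both $d_k=0$ and $d_k=R_k$. Since $d_0\le R_0$, induction proves the claim.

(ii) Work in one Fourier slice, written $X=PQ/\sqrt{rn_3}+E$, and fix $(i,j)$. Let primes denote removal of row $i$ and column $j$ from $X$ and $E$, of row $i$ from $P$, and of column $j$ from $Q$. In the sum

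$$\sigma^{-2}(XX^*X)_{ij}=\sigma^{-2}\sum_{i',j'}X_{ij'}\overline{X_{i'j'}}X_{i'j},$$

the terms with $i'=i$ or $j'=j$ contribute $O_\prec(r/n)$.

The remaining terms, minus $(PQ)_{ij}/\sqrt{rn_3}$, make up four bilinear forms. Their left arguments are row $i$ of $P$ or $E$, and their right arguments are column $j$ of $Q$ or $E$, with $E_{ij}$ omitted. These vectors are independent of one another and of the coefficient matrices

$$\frac{Q'X'^*P'}{(nn_3)^2}-\frac I{\sqrt{rn_3}},\qquad\frac{X'^*P'}{\sigma^2\sqrt{rn_3}},\qquad\frac{Q'X'^*}{\sigma^2\sqrt{rn_3}},\qquad\frac{X'^*}{\sigma^2}.$$

The vectors have independent centered entries with bounded moments. Each form is therefore $O_\prec$ of the Frobenius norm of its matrix.

In operator norm, both $P'^*P'$ and $Q'Q'^*$ equal $nn_3(I+O_\prec(\sqrt{r/n}))$. Also $\|E'\|\prec\sqrt n$, $\|X'\|\prec\sigma$ and $\|X'\|_F\prec n$. The first three matrices have rank at most $r$, so all four Frobenius norms are $O_\prec(\sqrt{r/n})$. Hence

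$$\|\mathcal L^{(0)}-\mathcal L_0\|_\infty\prec\sqrt{r/n}\asymp p,$$

which is below $p^{3/4}/2$ with probability tending to one. ∎

## References

1. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Information and Inference **3**(3), 224–294 (2014)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
3. Candès, E.J., Li, X., Ma, Y., Wright, J.: Robust principal component analysis? Journal of the ACM **58**(3), 1–37 (2011)
4. Candès, E.J., Tao, T.: The power of convex relaxation: near-optimal matrix completion. IEEE Transactions on Information Theory **56**(5), 2053–2080 (2010)
5. Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S.: The convex geometry of linear inverse problems. Foundations of Computational Mathematics **12**(6), 805–849 (2012). The factor three in Theorem 3(ii) mirrors their bound of $3r(2n-r)$ Gaussian measurements for the nuclear norm.
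6. Chen, Y., Jalali, A., Sanghavi, S., Caramanis, C.: Low-rank matrix recovery from errors and erasures. IEEE Transactions on Information Theory **59**(7), 4324–4337 (2013)
7. Ganesh, A., Wright, J., Li, X., Candès, E.J., Ma, Y.: Dense error correction for low-rank matrices via principal component pursuit. arXiv:1001.2362 (2010)
8. Goffin, J.L.: On convergence rates of subgradient optimization methods. Mathematical Programming **13**, 329–347 (1977)
9. Gong, P., Lai, L., Ma, J.: Certifying optimality in nonconvex robust PCA. arXiv:2601.21333 (2026)
10. He, Z., Chen, Q., Ma, J., Zhang, H., Yuan, X.: Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179 (2026)
11. Kilmer, M.E., Martin, C.D.: Factorization strategies for third-order tensors. Linear Algebra and its Applications **435**(3), 641–658 (2011)
12. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
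13. Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., Yan, S.: Tensor robust principal component analysis with a new tensor nuclear norm. IEEE Transactions on Pattern Analysis and Machine Intelligence **42**(4), 925–938 (2020)
14. McCoy, M.B., Tropp, J.A.: Sharp recovery bounds for convex demixing, with applications. Foundations of Computational Mathematics **14**(3), 503–567 (2014)
15. Negahban, S., Wainwright, M.J.: Restricted strong convexity and weighted matrix completion: optimal bounds with noise. Journal of Machine Learning Research **13**, 1665–1697 (2012)
16. Rahimi, Y., Wang, C., Dong, H., Lou, Y.: A scale-invariant approach for sparse signal recovery. SIAM Journal on Scientific Computing **41**(6), A3649–A3672 (2019)
17. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics **12**, 389–434 (2012)
18. Xu, Y., Narayan, A., Tran, H., Webster, C.G.: Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. Applied and Computational Harmonic Analysis **55**, 486–511 (2021)
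19. Zheng, H., Lou, Y., Tian, G., Wang, C.: A scale-invariant relaxation in low-rank tensor recovery with an application to tensor completion. SIAM Journal on Imaging Sciences **17**(1), 756–783 (2024)
20. Zheng, H., Lou, Y., Tian, G., Wang, C.: Tensor robust principal component analysis via the tensor nuclear over Frobenius norm. arXiv:2505.04063 (2025)
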